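# Monotone Operators with no Twice Epi-Differentiable Representative Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subdifferential of a convex function $f$ on $\mathbf R^n$ is Proto-differentiable exactly where its representative function $f(x)+f^*(x^*)$ is twice epi-differentiable. We ask whether every maximal monotone operator has some representative function with this property, and show that the answer is no. For each $n\ge3$ there is a strictly monotone map on $\mathbf R^n$, of class $C^{1,\alpha}$ for all $\alpha<1$, none of whose representative functions is twice epi-differentiable at any point $(x,x^*)$ of the graph for the subgradient $(x^*,x)$. For everywhere defined, differentiable, strictly monotone maps this cannot happen in the plane. Nor can it happen in the class $C^{1,1}$, where the Fitzpatrick function has an explicit second derivative, including a curvature term, on a dense subset of the graph. In finite dimensions we also find all second derivatives of representative functions at a given point of the graph, and all tangent cones which guarantee that one exists.

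*Mathematics Subject Classification:* 47H05, 49J52, 49J53.
*Keywords and Phrases:* Maximal monotone operators, representative functions, second order epi-derivatives, Proto-differentiability.

## 1 Introduction

The second order theory of convex functions rests on an equivalence. For a closed proper convex function $f$ on $\mathbf R^n$, the operator $\partial f$ is Proto-differentiable at $(x,x^*)$ if and only if $f$ is twice epi-differentiable at $x$ for $x^*$. This result of Rockafellar [16] is based on Attouch's theorem [1], and Do [4] extended it to reflexive spaces.

A general maximal monotone operator $T$, with graph $M$, has no potential. It does have *representative functions*: closed convex functions on $X\times X^*$ which dominate the duality product and agree with it on $M$. The smallest is the Fitzpatrick function $\mathcal F_M$ [7] and the largest is the Penot function $\mathcal P_M$ [14]. Eberhard and Borwein [5] proposed to study the tangent cone $T_M(z)$ through the second epi-derivatives of these two functions. They ask, at the start of their Section 4, whether differentiability of a monotone mapping can be reduced to differentiability of a convex function.

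The answer could depend on the representative. For $T=\partial f$, the function supplied by Rockafellar's theorem is $f(x)+f^*(x^*)$, which is usually neither of the two extreme ones. This suggests the following question.

> Where a maximal monotone operator is differentiable, must *at least one* of its representative functions be twice epi-differentiable?

When one is, we call the operator *second order representable* at that point. We allow the representative to depend on the point.

In this paper we show that such a representative can fail to exist at every point. For strictly monotone $C^1$ maps $T:\mathbf R^n\to\mathbf R^n$, the set of $x$ such that $T$ is second order representable at $(x,Tx)$ behaves as follows.

- For $n=1$ it is the whole line, since $T$ is a subdifferential.
- For $n=2$ it is dense (Theorem 14), but it can have measure zero (Theorem 10).
- For $n\ge3$ it can be empty, even if $T\in C^{1,\alpha}$ for all $\alpha<1$ (Theorem 10).
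- For $T\in C^{1,1}_{\rm loc}$ it contains a set of positive measure in each ball, and the Fitzpatrick function serves there (Theorem 17). For $n\ge2$ it need not have full measure, even if $T\in C^\infty$ (Theorem 12).

These results depend on a criterion valid for every maximal monotone operator on $\mathbf R^n$. Let $\underline{\mathcal P}$ be the lower epi-limit of the second order difference quotients of $\mathcal P_M$ at $z\in M$. Then $T$ is second order representable at $z$ if and only if
$$\underline{\mathcal P}(x,x^*)+\underline{\mathcal P}(y,y^*)\ge\langle x,y^*\rangle+\langle y,x^*\rangle\quad\text{for all }(x,x^*),(y,y^*)$$
(Theorem 3).

Theorem 22 of [5] asserts that strong Proto-differentiability, which in $\mathbf R^n$ is ordinary Proto-differentiability, gives
$$\mathcal F_M''(z)=\mathcal F_{T_M(z)}\quad\text{and}\quad\mathcal P_M''(z)=\mathcal P_{T_M(z)}.\tag{1}$$
That statement needs a further hypothesis. In $\mathbf R^n$ we show that a cone $K$ guarantees (1) exactly when $K$ has a unique representative function or contains no line on which the duality product vanishes. Every other maximal monotone cone is the Proto-derivative of an operator for which no representative is twice epi-differentiable at that point (Theorem 5).

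Apart from [5], the closest work concerns sequences of operators. Penot and Zălinescu [15] characterise bounded convergence of graphs by convergence of coercive modifications of the Penot function. García and Lassonde [8] show that epi-convergence of representatives forces convergence of the operators in $\mathbf R^n$, and obtain a converse for operators with convex graphs. Our examples show that this converse fails without convexity. Kramkov and Sîrbu [12] study first order singularities of Fitzpatrick functions. Bevan [2] found a phenomenon of the same flavour for polyconvex functions, which can be smoother than all of their convex representatives.

## 2 Difference Quotients of a Representative Function

Except in Remark 11 we take $X=X^*=\mathbf R^n$, and give $Z:=X\times X^*$ its Euclidean norm. For $p=(x,x^*)$ and $q=(y,y^*)$ put
$$[p,q]:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad c(p):=\langle x,x^*\rangle.$$
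Thus $c(p-q)=c(p)+c(q)-[p,q]$ and $|[p,q]|\le|p||q|$. The points $p,q$ are *monotonically related* if $c(p-q)\ge0$. We write $g^\#(p):=\sup_q\{[p,q]-g(q)\}$ and $s_+:=\max\{s,0\}$.

For a maximal monotone set $M\subseteq Z$, let $\mathcal R(M)$ be the set of its representative functions, and put
$$\mathcal F_M(p):=\sup_{m\in M}\{[p,m]-c(m)\},\qquad\mathcal P_M:=\mathcal F_M^\#=(c+\delta_M)^{\#\#}.$$
We use three standard facts.

**(A)** The set $\mathcal R(M)$ consists of the closed convex $\mathcal H$ with $\mathcal F_M\le\mathcal H\le\mathcal P_M$. Each of them satisfies $\{\mathcal H=c\}=M$ [3, 7, 14].

**(B)** A sequence of maximal monotone sets containing $0$ has a subsequence converging to a maximal monotone set. A sequence of nonnegative closed convex functions vanishing at $0$ has an epi-convergent subsequence, along which the conjugates epi-converge to the conjugate of the limit [17, Theorems 4.18, 7.6, 11.34, 12.32].

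**(C)** The map $(x,x^*)\mapsto x+x^*$ is a homeomorphism of $M$ onto $X$. Continuous monotone maps on $X$ are maximal [17, Chapter 12].

Fix $z\in M$. For $t>0$ and $\mathcal H\in\mathcal R(M)$ let
$$M_t:=\frac{M-z}{t},\qquad\Delta_t\mathcal H(p):=\frac{\mathcal H(z+tp)-c(z)-t[z,p]}{t^2}.$$

**Definition 1** *The set $M$ is Proto-differentiable at $z$ if $M_t$ converges as $t\downarrow0$. Its limit $T_M(z)$ is the Proto-derivative. The function $\mathcal H$ is twice epi-differentiable at $z$ if $\Delta_t\mathcal H$ epi-converges as $t\downarrow0$, and its limit is denoted by $\mathcal H''(z)$. We call $M$, or the operator with graph $M$, second order representable at $z$ if some $\mathcal H\in\mathcal R(M)$ is twice epi-differentiable at $z$.*

Put
$$\underline{\mathcal P}(p):=\liminf_{t\downarrow0,\ p'\to p}\Delta_t\mathcal P_M(p').$$
Since $\Delta_t\mathcal H(rp)=r^2\Delta_{rt}\mathcal H(p)$, upper and lower epi-limits of these quotients are positively homogeneous of degree two. The formula for $\Delta_t\mathcal F_M$ in the next lemma comes from the proof of [5, Theorem 22].

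**Lemma 2** *Let $M$ be maximal monotone, $z\in M$ and $\mathcal H\in\mathcal R(M)$.*

1. *The map $\Delta_t$ is an order isomorphism of $\mathcal R(M)$ onto $\mathcal R(M_t)$. In particular $\Delta_t\mathcal F_M=\mathcal F_{M_t}$ and $\Delta_t\mathcal P_M=\mathcal P_{M_t}$. Also $\Delta_t\mathcal H\ge0=\Delta_t\mathcal H(0)$.*
2. *The upper epi-limit of $\Delta_t\mathcal F_M$ is $\underline{\mathcal P}^\#$.*
3. *If $t_j\downarrow0$, $M_{t_j}\to K$ and $\Delta_{t_j}\mathcal H$ epi-converges to $g$, then $g\in\mathcal R(K)$.*

**Proof.** The first part follows from $(\Delta_t\mathcal H-c)(p)=t^{-2}(\mathcal H-c)(z+tp)$, from (A), and from $0\in M_t$.

The lower and upper epi-limits of a family are the pointwise infimum and supremum of its sequential cluster points. By (B), conjugation maps the cluster points of $\Delta_t\mathcal P_M$ onto those of $\Delta_t\mathcal F_M$. This gives the second part.

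For the third, $g$ is closed and convex, and $g\ge c$ by continuity of $c$. Each point of $K$ is a limit of points of $M_{t_j}$, so $g\le c$ on $K$. ■

We shall often use the following consequence. If $m^\pm\in M_t$, $\bar m:=\frac12(m^++m^-)$ and $\bar c:=\frac12(c(m^+)+c(m^-))$, then
$$\Delta_t\mathcal H(\bar m)\le\bar c\qquad\text{and}\qquad\Delta_t\mathcal H\ge[\,\cdot\,,\bar m]-\bar c.\tag{2}$$
The point is that $\bar m$ may stay bounded as $t\downarrow0$ while $m^\pm$ do not. The quotients then retain information which is absent from the tangent cone.

## 3 The Second Order Derivatives of All Representative Functions

In this section we show that the bounds imposed by the two extreme representatives are the only restriction on a second derivative.

**Theorem 3** *Let $M$ be maximal monotone and $z\in M$. A function $\varphi$ equals $\mathcal H''(z)$ for some $\mathcal H\in\mathcal R(M)$ if and only if it is closed, convex, positively homogeneous of degree two, and*
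$$\underline{\mathcal P}^\#\le\varphi\le\underline{\mathcal P}.\tag{3}$$
*Consequently $M$ is second order representable at $z$ if and only if*
$$\underline{\mathcal P}(p)+\underline{\mathcal P}(q)\ge[p,q]\quad\text{for all }p,q\in Z.\tag{4}$$
*In that case $M$ is Proto-differentiable at $z$ and each such $\varphi$ represents $T_M(z)$.*

**Proof.** Necessity follows from $\Delta_t\mathcal F_M\le\Delta_t\mathcal H\le\Delta_t\mathcal P_M$ and Lemma 2.

For sufficiency we translate so that $z=0$. By (3), both $\varphi$ and $\varphi^\#$ dominate $\underline{\mathcal P}^\#\ge0$. The compact set
$$\Sigma:=\{(q,\alpha)\in\operatorname{epi}\varphi\cup\operatorname{epi}\varphi^\#\mid|q|\le1,\ \alpha\le1\}$$
therefore lies in the inner limit of $\operatorname{epi}\Delta_\tau\mathcal F_M$. Its points approach these epigraphs uniformly, since distance functions are 1-Lipschitz. So there is a nondecreasing $\eta:(0,1]\to(0,\infty)$ with $\eta(0+)=0$ such that, for each $(q,\alpha)\in\Sigma$ and $\tau\in(0,1]$, we can choose $q_\tau$ with
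$$|q_\tau-q|\le\eta(\tau),\qquad\Delta_\tau\mathcal F_M(q_\tau)\le\alpha+\eta(\tau).\tag{5}$$

Let $\mathcal H$ be the supremum of $\mathcal F_M$ and all the affine functions
$$\ell(p):=\tau[q_\tau,p]-\tau^2(\alpha+\eta(\tau)),\qquad\tau\in(0,1],\quad(q,\alpha)\in\Sigma\cap\operatorname{epi}\varphi^\#.$$
By (5) each $\ell$ lies below $\mathcal F_M^\#=\mathcal P_M$. Hence $\mathcal H\in\mathcal R(M)$.

Suppose $p_t\to p$. Taking $\tau=rt$ with $r>0$ fixed gives
$$\liminf_{t\downarrow0}\Delta_t\mathcal H(p_t)\ge r[q,p]-r^2\alpha.$$
The pairs $(rq,r^2\alpha)$ exhaust $\operatorname{epi}\varphi^\#$, so this lower limit is at least $\varphi(p)$.

By homogeneity it suffices to prove the upper estimate at points $p$ with $(p,\varphi(p))\in\Sigma$. Take $p_t$ from (5), with $t$ so small that $|p_t|\le2$ and $3t\le1$. Then $\Delta_t\mathcal F_M(p_t)\le\varphi(p)+\eta(t)$. For any of the functions $\ell$, put $r:=\tau/t$. Since $r[q,p]-r^2\alpha\le\varphi(p)$, we have
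$$t^{-2}\ell(tp_t)\le\varphi(p)+r\eta(t)+(2r-r^2)\eta(\tau).$$
If $r\ge3$, the last two terms sum to at most $(3r-r^2)\eta(\tau)\le0$. If $r<3$, they sum to at most $3\eta(t)+\eta(3t)$. Thus $\limsup_{t\downarrow0}\Delta_t\mathcal H(p_t)\le\varphi(p)$, and $\mathcal H''(z)=\varphi$.

Condition (4) says that $\underline{\mathcal P}^\#\le\underline{\mathcal P}$, and under it we may take $\varphi=\underline{\mathcal P}^\#$. Finally, Lemma 2 and (A) show that every cluster point of $M_t$ equals $\{\varphi=c\}$. So $M_t$ converges by (B). ■

**Remark 4** *If (4) fails, then no family $\mathcal H_t\in\mathcal R(M_t)$ epi-converges as $t\downarrow0$, since its limit would satisfy (3). Below we find such $M$ with $M_t$ convergent. Hence, for $n\ge2$, no rule assigning a representative function to each maximal monotone operator is continuous from graph convergence to epi-convergence. This is in contrast with Attouch's theorem for subdifferentials.*

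## 4 Tangent Cones that Force Second Order Representability

Let $K$ be a maximal monotone cone. Then $c\ge0$ on $K$. Put
$$C:=\{e\in K\mid c(e)=0\},\qquad N:=C\cap(-C).$$
From $c(\lambda e-k)=c(k)-\lambda[e,k]$, valid when $c(e)=0$, and from maximality we get
$$e\in C\iff c(e)=0\ \text{ and }\ [e,k]\le0\text{ for all }k\in K.\tag{6}$$
So $N=\{e\in K\mid[e,k]=0\text{ for all }k\in K\}$, and this is a linear subspace. It is nonzero exactly when $K$ contains a line through $0$ on which $c$ vanishes. Maximising along rays in the definition of $\mathcal F_K$ gives
$$[p,k]_+^2\le4\mathcal F_K(p)\,c(k)\qquad(p\in\operatorname{dom}\mathcal F_K,\ k\in K).\tag{7}$$

**Theorem 5** *For a maximal monotone cone $K\subseteq Z$ the following are equivalent.*

1. *Whenever a maximal monotone $M$ has Proto-derivative $K$ at $z$, both $\mathcal F_M$ and $\mathcal P_M$ are twice epi-differentiable at $z$, and (1) holds.*
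2. *Whenever a maximal monotone $M$ has Proto-derivative $K$ at $z$, it is second order representable at $z$.*
3. *Either $N=\{0\}$ or $\mathcal F_K=\mathcal P_K$.*

**Proof.** Clearly 1 implies 2.

*3 implies 1.* By (B) it suffices to show that each cluster point $g$ of $\mathcal F_{M_t}$ equals $\mathcal F_K$. Lemma 2 gives $\mathcal F_K\le g\le\mathcal P_K$, so we may assume $N=\{0\}$.

Suppose a convex combination of unit vectors of $C$ vanished. By (6), each vector with positive weight would lie in $N$. So no such combination vanishes, and by separation the set
$$U:=\{p\mid[p,e]<0\text{ for all }e\in C\setminus\{0\}\}$$
is nonempty.

Let $p\in U$, and let $K_j\to K$ be maximal monotone sets containing $0$. We claim that any sequence $m_j\in K_j$ with $[p,m_j]\ge c(m_j)$ is bounded. Otherwise, along a subsequence, $|m_j|\to\infty$ and $m_j/|m_j|\to e$. As $c(m_j)\ge0$, we get $c(e)=0$ and $[p,e]\ge0$. For $k\in K$ choose $k_j\in K_j$ with $k_j\to k$. Then
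$$[m_j,k_j]\le c(m_j)+c(k_j)\le[p,m_j]+c(k_j),$$
so $[e,k]\le[p,e]$. Since $K$ is a cone, $[e,k]\le0$. Now (6) gives $e\in C$, contrary to $p\in U$.

The claim shows that $\limsup_j\mathcal F_{K_j}(p)\le\mathcal F_K(p)$. With $K_j=K$ it also shows that $\mathcal F_K(p)<\infty$. Thus $g\le\mathcal F_K<\infty$ on $U$. If $p\in\operatorname{dom}\mathcal F_K$ and $p_0\in U$, then the segment $(p,p_0]$ lies in $U$ by (7). Lower semicontinuity of $g$ and convexity of $\mathcal F_K$ give $g(p)\le\mathcal F_K(p)$.

*2 implies 3.* Suppose $N\neq\{0\}$ and $\mathcal F_K\ne\mathcal P_K$. Then there are $p^1,p^2$ and $\alpha_1,\alpha_2$ with
$$\alpha_i>\mathcal F_K(p^i),\qquad\alpha_1+\alpha_2<[p^1,p^2].$$
Since $\mathcal F_K$ is continuous along segments in its domain, we may take $p^1,p^2$ in the relative interior of that domain. Note that $\alpha_i>0$ and $\sigma_i:=\alpha_i-c(p^i)>0$.

Each $k\in K\setminus N$ satisfies
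$$\text{either}\quad[p^i,k]_+^2<4\alpha_ic(k),\qquad\text{or}\quad c(k)=0\ \text{ and }\ [p^i,k]<0.\tag{8}$$
For $c(k)>0$ this follows from (7). For $c(k)=0$, the function $[\,\cdot\,,k]$ is nonpositive on $\operatorname{dom}\mathcal F_K\supseteq K$. If it vanished at $p^i$ it would vanish on this whole domain, giving $k\in N$.

Also $K\setminus N$ is dense in $K$. Otherwise (C) gives $\dim N=n$ and $K=N$, and then $\mathcal F_K=\delta_K=\mathcal P_K$.

Fix $e\in N\setminus\{0\}$, and choose $e'\in Z$ with $[e,e']=1$ and $c(e')=0$. With $i=1$ for odd $j$ and $i=2$ for even $j$, put
$$m_j^\pm:=p^i\pm\Big(je+\frac{\sigma_i}{j}e'\Big).$$
By (7), $[p^i,e]=0$. Hence, for $k\in K$,
$$c(m_j^\pm)=\alpha_i\pm\frac{\sigma_i}j[p^i,e'],\qquad c(m_j^+-m_j^-)=4\sigma_i,\qquad[m_j^\pm,k]=[p^i,k]\pm\frac{\sigma_i}j[e',k].\tag{9}$$
Discard finitely many $j$ so that all $c(m_j^\pm)>0$. We can then choose $t_j\downarrow0$ inductively so that the set $W$ of all points $t_jm_j^\pm$ is monotone.

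Let $K_0$ be the set of points of $K$ that are monotonically related to all of $W$, and let $k\in K\setminus N$. By (8) and (9), for all large $j$,
$$c(\lambda k-m_j^\pm)=\lambda^2c(k)-\lambda[k,m_j^\pm]+c(m_j^\pm)\ge0\quad\text{for every }\lambda\ge0.$$
The finitely many remaining points of $W$ are related to $\lambda k$ for small $\lambda\ge0$. Thus $K_0$ contains an initial segment of the ray through $k$.

Let $M$ be a maximal monotone extension of $K_0\cup W$. The inner limit of $M/t$ contains $K\setminus N$, and hence $K$. The outer limit is monotonically related to $K$, so it lies in $K$. Therefore $T_M(0)=K$. However, $m_j^\pm\in M/t_j$, so (2) gives $\underline{\mathcal P}(p^i)\le\alpha_i$ for $i=1,2$. This violates (4). ■

Suppose $K$ is the graph of a monotone matrix $A$, and let $S:=\frac12(A+A^\top)$. Then $\mathcal P_K=c+\delta_K$, while
$$\mathcal F_K(h,h^*)=\sup_x\{\langle h^*+A^\top h,x\rangle-\langle Sx,x\rangle\}.\tag{10}$$
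This is finite exactly when $h^*+A^\top h\in\operatorname{range}S$, so its domain is a subspace of dimension $n+\operatorname{rank}S$. Also $N=\{(v,Av)\mid v\in\ker S\}$. We obtain the following.

**Corollary 6** *For the graph of a monotone matrix $A$, the conditions of Theorem 5 hold if and only if $A+A^\top$ is zero or positive definite.*

## 5 Operators that are Nowhere Second Order Representable

Corollary 6 tells us to look among maps whose symmetrised Jacobian is singular but nonzero at every point. Let $n\ge2$ and let $\theta:\mathbf R\to\mathbf R^{n-1}$ be continuous. Define
$$T_\theta(x,y):=\Big(x+2\int_0^y\theta,\ \int_0^y|\theta|^2\Big),\qquad(x,y)\in\mathbf R^{n-1}\times\mathbf R.$$
Let $\bar\theta$ be the mean of $\theta$ between $y$ and $y+s$. Let $V$ be its variance there, that is, the mean of $|\theta-\bar\theta|^2$. Then
$$\langle T_\theta(x+\xi,y+s)-T_\theta(x,y),(\xi,s)\rangle=|\xi+s\bar\theta|^2+s^2V.$$
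So $T_\theta$ is a maximal monotone map of class $C^1$. It is strictly monotone if $\theta$ is constant on no interval.

For $s>0$, let $\theta_+,V_+$ be the mean and variance of $\theta$ on $[y,y+s]$, and let $\theta_-,V_-$ be those on $[y-s,y]$. Put
$$d(y,s):=\theta_+-\theta_-,\qquad\rho(y,s):=\frac{2(V_++V_-)}{|d(y,s)|^2}.$$
The ratio $\rho$ is unchanged when we rescale $\theta$ or add a constant to it. It equals $1/3$ for a nonconstant affine function.

**Definition 7** *A unit vector $v$ is a step of $\theta$ at $y$ if there are $s_j\downarrow0$ with $d_j:=d(y,s_j)\ne0$, $d_j/|d_j|\to v$ and $\limsup_j\rho(y,s_j)\le1/3$.*

**Lemma 8** *If $\theta$ has steps $v,w$ at $y$ with $\langle v,w\rangle\le-1/2$, then $T_\theta$ is not second order representable at $z=((x,y),T_\theta(x,y))$ for any $x$.*

**Proof.** The two points
$$m^\pm:=\pm s\big(-\theta_\pm,\,1;\ \theta_\pm,\,|\theta_\pm|^2+V_\pm\big)$$
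belong to $\operatorname{Graph}T_\theta-z$, and $c(m^\pm)=s^2V_\pm$. With $t:=s|d|/2$ we have
$$\frac{m^++m^-}{2t}=\frac1{|d|}\big(-d,\,0;\ d,\,\langle\theta_++\theta_-,d\rangle+V_+-V_-\big),\qquad\frac{c(m^+)+c(m^-)}{2t^2}=\rho.$$
Along a sequence defining the step $v$ we have $|V_+-V_-|/|d|\le\rho|d|/2\to0$. So the midpoints converge to
$$p_v:=(-v,\,0;\ v,\,2\langle\theta(y),v\rangle),$$
and (2) gives $\underline{\mathcal P}(p_v)\le1/3$. Likewise $\underline{\mathcal P}(p_w)\le1/3$. Since $[p_v,p_w]=-2\langle v,w\rangle\ge1$, condition (4) fails. ■

**Lemma 9** *Let $I\subseteq\mathbf R$ be nonempty, open and periodic, and let $\ell_j\downarrow0$. For almost every $y$ we have $y/\ell_j\in I$ for infinitely many $j$.*

**Proof.** The closed set $\{y\mid y/\ell_j\notin I\text{ for all }j\ge j_0\}$ misses a fixed proportion of every sufficiently short interval of length $L\ell_j$, where $L$ is a period of $I$. It has no density point, so it is null. ■

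We now use a lacunary series, in the manner of the classical nowhere differentiable functions. We cannot control the sign of a step at a given point. Using three directions makes this unnecessary.

**Theorem 10** *For every $n\ge2$ there is a strictly monotone Lipschitz map $T:\mathbf R^n\to\mathbf R^n$, of class $C^{1,\alpha}$ for all $\alpha<1$, with the following property.*

1. *If $n\ge3$, no representative function of $T$ is twice epi-differentiable at any point of $\operatorname{Graph}T$.*
2. *If $n=2$, then for almost every $u\in\mathbf R^2$ no representative function of $T$ is twice epi-differentiable at $(u,Tu)$.*

**Proof.** For small $\gamma>0$, let $\chi:\mathbf R\to[0,1]$ be the continuous 1-periodic function which equals $u$ on $[\gamma,1-\gamma]$ and is affine on $[-\gamma,\gamma]$. We first compute $d$ and $\rho$ for $\chi$.

If $\operatorname{dist}(u,\mathbf Z)\ge2\gamma$, then $d(u,\gamma)=\gamma$ and $\rho(u,\gamma)=1/3$.

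As $\gamma\downarrow0$, the function $\chi(u+\cdot)$ converges in $L^2(-\frac14,\frac14)$ to the fractional part function, uniformly for $\operatorname{dist}(u,\mathbf Z)<2\gamma$. For the fractional part we have $d(0,\frac14)=-\frac34$ and $\rho(0,\frac14)=\frac1{27}$.

We may therefore fix $\gamma$ so that
$$\text{for every }u\text{ there is }s\in\{\gamma,\tfrac14\}\text{ with }|d(u,s)|\ge\gamma\text{ and }\rho(u,s)\le\tfrac13.\tag{11}$$

Let $\ell_j:=2^{-j^2}$ and $\epsilon_j:=j!\,\ell_j$ for $j\ge1$. For unit vectors $v_j\in\mathbf R^{n-1}$, to be chosen below, put
$$\theta(y):=\sum_{j\ge1}\epsilon_j\,\chi(y/\ell_j)\,v_j,\qquad T:=T_\theta.$$
Since $\sum_j\epsilon_j\ell_j^{-\alpha}<\infty$ for every $\alpha<1$, the function $\theta$ is bounded and $\alpha$-Hölder. So $T$ has the stated regularity.

We have $\sum_{i<j}\epsilon_i/\ell_i=o(\epsilon_j/\ell_j)$ and $\sum_{i>j}\epsilon_i=o(\epsilon_j)$. Hence, with $u_j:=y/\ell_j$,
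$$\frac{\theta(y+\ell_js)-\theta(y)}{\epsilon_j}=\big(\chi(u_j+s)-\chi(u_j)\big)v_j+o(1)\tag{12}$$
uniformly for $|s|\le1$. By (11) and (12), if a vector $v$ occurs infinitely often among the $v_j$, then at every $y$ at least one of $\pm v$ is a step of $\theta$. In particular $\theta$ is then constant on no interval, and $T$ is strictly monotone.

For $n\ge3$, let $v_j$ run cyclically through three coplanar unit vectors at mutual angles $2\pi/3$. At every $y$, each of the three is a step up to sign. Two of the signs agree, and the corresponding steps have inner product $-1/2$. Lemma 8 gives the first assertion.

For $n=2$, let $v_j:=(-1)^j$. By Lemma 9, almost every $y$ satisfies $\operatorname{dist}(u_j,\mathbf Z)>2\gamma$ for infinitely many $j$ of each parity. For these $j$ the profile $\chi$ has $d(u_j,\gamma)>0$. So both $1$ and $-1$ are steps at $y$, and Lemma 8 applies again. ■

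**Remark 11** *The first assertion extends to every real Banach space of dimension at least three. Write the space as $\mathbf R^3\oplus Y$, and use the monotone map $(u,y)\mapsto(Tu,0)$. The inequalities (2) remain valid. If the epigraphs of $\Delta_t\mathcal H$ converged in the norm Kuratowski–Painlevé sense, the limit function $\varphi$ would satisfy*
$$\tfrac23\le[p_v,p_w]-\tfrac13\le\varphi(p_v)\le\tfrac13.$$
*This also rules out Mosco and Attouch–Wetts limits.*

Smoothness does not restore an almost everywhere theorem.

**Theorem 12** *Let $n\ge2$ and $0<\varepsilon<1$. There is a strictly monotone $C^\infty$ map $T:\mathbf R^n\to\mathbf R^n$ which fails to be second order representable at $(u,Tu)$ for all $u$ in a subset of $[0,1]^n$ of measure at least $1-\varepsilon$.*

**Proof.** Keep $\ell_j=2^{-j^2}$ and put $\gamma_j:=\varepsilon2^{-j-2}$. Let $\chi_j:\mathbf R\to[0,1]$ be smooth and 2-periodic, equal to $0$ on $[\gamma_j,1-\gamma_j]$ and to $1$ on $[1+\gamma_j,2-\gamma_j]$. Fix a unit vector $v$ and let
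$$\theta(y):=\sum_{j\ge1}\epsilon_j\chi_j(y/\ell_j)\,v.$$
We choose the $\epsilon_j>0$ inductively, so small that the series converges in $C^\infty$ and $\sum_{i>j}\epsilon_i=o(\epsilon_j)$.

By avoiding finitely many values of $\epsilon_j$, we make the $j$-th partial sum nonconstant on each interval $[2k\ell_j,2(k+1)\ell_j]$. We take the later terms small enough to preserve this. Then $T:=T_\theta$ is smooth and strictly monotone.

The set
$$Y:=\{y\in[0,1]\mid\operatorname{dist}(y/\ell_j,\mathbf Z)\ge2\gamma_j\text{ for all }j\}$$
has measure at least $1-\varepsilon$. For large $j$ we have $\ell_j\le\gamma_{j-1}\ell_{j-1}$. So for $y\in Y$ the terms with index below $j$ are constant on $[y-\ell_j,y+\ell_j]$, and (12) holds with $\chi_j$ and $v$ in place of $\chi$ and $v_j$.

By Lemma 9, for almost every $y$ the sequence $u_j=y/\ell_j$ clusters at both $0$ and $1$ modulo $2$. Along the corresponding subsequences, $\chi_j(u_j+\cdot)$ converges in $L^2(-1,1)$ to the indicators of $(-1,0)$ and $(0,1)$, taking the values $0$ and $1$. Thus $-v$ and $v$ are steps at almost every $y\in Y$, and Lemma 8 applies. ■

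## 6 The Roles of Dimension and Smoothness

We now show that the first part of Theorem 10 holds neither for $n=2$ nor for $\alpha=1$. In this section $T:X\to X^*$ is continuous and strictly monotone, $M:=\operatorname{Graph}T$ and $m(x):=(x,Tx)$.

**Lemma 13** *If $T(0)=0$ and $r>0$, there is $\delta>0$ such that $c(m(x))\ge\delta|m(x)|$ whenever $|x|\ge r$.*

**Proof.** For $|x|\ge r$, monotonicity gives $\langle Tx,x\rangle\ge\langle T(rx/|x|),x\rangle\ge\delta_0|x|$, where $\delta_0>0$ by compactness. For $|u|=r$ it also gives $\langle Tx,u\rangle\le\langle Tx,x\rangle-\langle Tu,x-u\rangle$. Therefore
$$r|Tx|\le c(m(x))+2|x|\max_{|u|=r}|Tu|.$$
The two estimates give the result. ■

**Theorem 14** *A differentiable strictly monotone map $T:\mathbf R^2\to\mathbf R^2$ is second order representable on a dense subset of its graph.*

**Proof.** After a translation, it suffices to find such a point $m(x)$ with $|x|<r$, where $T(0)=0$ and $r>0$. Take $p\notin M$ with $|p|<\delta$, where $\delta$ comes from Lemma 13. The supremum defining $\mathcal F_M(p)$ is then attained at some $z=m(x)$ with $|x|<r$. That is, $z$ is a pseudo-Euclidean projection of $p$ in the sense of [12].

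Put $\nu:=p-z$. Then $c(\nu)=c(p)-\mathcal F_M(p)<0$, and $[\nu,m]\le c(m)$ for all $m\in M-z$. It follows that $\mathcal P_{M_t}\ge[\nu,\cdot\,]/t$. Hence, at $z$,
$$\underline{\mathcal P}(q)=+\infty\quad\text{whenever }[\nu,q]>0.\tag{13}$$

Let $K:=\operatorname{Graph}\nabla T(x)$. Lemma 2 gives $\underline{\mathcal P}\ge\mathcal F_K$, and $\underline{\mathcal P}=c$ on $K$. So $[\nu,k]=0$ for all $k\in K$, by (13).

By Corollary 6 we may assume that the symmetric part of $\nabla T(x)$ has rank one. Then $\operatorname{dom}\mathcal F_K$ has dimension three. Since $\mathcal F_K(k+\lambda\nu)=c(k)$ for $k\in K$ and $\nu\notin K$, this domain is $K\oplus\mathbf R\nu$. By (13), any two points at which $\underline{\mathcal P}$ is finite have the form $q=k+\lambda\nu$ and $q'=k'+\lambda'\nu$ with $\lambda,\lambda'\ge0$. For these,
$$[q,q']=[k,k']+2\lambda\lambda'c(\nu)\le c(k)+c(k')\le\underline{\mathcal P}(q)+\underline{\mathcal P}(q').$$
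Theorem 3 completes the proof. ■

Now let $n$ be arbitrary and let $T$ be $C^1$. Denote the symmetric part of $\nabla T(x)$ by $S(x)$. Consider a point $x_0$ such that
$$\nabla T\text{ is differentiable at }x_0\text{ and }\operatorname{rank}S\text{ is constant near }x_0.\tag{14}$$
Put
$$A:=\nabla T(x_0),\qquad B:=\nabla^2T(x_0),\qquad E:=\ker S(x_0),\qquad\beta(u,v):=(\nabla S(x_0)u)v.$$
Let $J$ be the inverse of the restriction of $S(x_0)$ to $E^\perp$. For $u,v\in E^\perp$ write $\langle u,v\rangle_*:=\langle Ju,v\rangle$, with associated norm $\|\cdot\|_*$. In local calculations we translate so that $x_0=0$ and $T(0)=0$.

**Lemma 15** *Assume (14).*

1. *We have $\beta(X,E)\subseteq E^\perp$, and $B(e,v)=\beta(e,v)+\beta(v,e)$ for $e,v\in E$.*
2. *For small $x$ we have $\ker S(x)=\{e-G(x)e\mid e\in E\}$, where $G(x):E\to E^\perp$ is linear and $G(x)e=J\beta(x,e)+o(|x|)|e|$. Consequently, for $e\in E$ and $a\in E^\perp$,*
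$$\langle S(x)(e+a),e+a\rangle=\langle S(x)(a+G(x)e),a+G(x)e\rangle.\tag{15}$$
3. *If $e\in E$ and $B(e,e)=0$, then $\beta(e,v)=B(e,v)=0$ for all $v\in E$.*

**Proof.** For $e\in E$, the function $\langle S(\cdot)e,e\rangle$ has a minimum at $0$. So
$$\langle\beta(u,e),e\rangle=\langle B(u,e),e\rangle=0\quad\text{for all }u\in X.$$
Polarising in $e$ gives $\beta(X,E)\subseteq E^\perp$. Moreover
$$2\langle\beta(e,e),u\rangle=\langle B(e,e),u\rangle+\langle B(e,u),e\rangle=\langle B(e,e),u\rangle.$$
Polarising again proves the first part.

Let $\pi$ be the orthogonal projection onto $E^\perp$. For small $x$, the compression $R(x)$ of $S(x)$ to $E^\perp$ is positive definite. So $\ker S(x)$ meets $E^\perp$ trivially, and by constancy of the rank it is a graph over $E$. Solving $\pi S(x)(e-G(x)e)=0$ gives
$$G(x)e=R(x)^{-1}\pi S(x)e,\tag{16}$$
from which the second part follows.

For $u,v\in E$, integrating (15) along a segment gives
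$$\lim_{\lambda\downarrow0}\frac{c(m(\lambda u)-m(\lambda v))}{\lambda^4}=\Gamma(u,v):=\Big\|\beta\Big(\frac{u+v}2,u-v\Big)\Big\|_*^2+\frac1{12}\|\beta(u-v,u-v)\|_*^2.$$
Let $m_1,\dots,m_4$ be the values of $m$ at $\lambda e,-\lambda e,\lambda v,-\lambda v$. Then
$$\sum_{i\le2<j}c(m_i-m_j)-c(m_1-m_2)-c(m_3-m_4)=c(m_1+m_2-m_3-m_4)=0,$$
because the $X$-component of the last argument vanishes. Hence
$$\Gamma(e,-e)+\Gamma(v,-v)=2\Gamma(e,v)+2\Gamma(e,-v).$$
Write $\sigma$ and $\omega$ for the symmetric and skew parts of $\beta$ on $E\times E$. Then $\Gamma(e,-e)=\frac43\|\sigma(e,e)\|_*^2$, and
$$\Gamma(e,\pm v)=\Big\|\frac{\sigma(e,e)-\sigma(v,v)}2\mp\omega(e,v)\Big\|_*^2+\frac1{12}\|\sigma(e,e)+\sigma(v,v)\mp2\sigma(e,v)\|_*^2.$$
Substitution yields
$$\langle\sigma(e,e),\sigma(v,v)\rangle_*=\|\sigma(e,v)\|_*^2+3\|\omega(e,v)\|_*^2.\tag{17}$$
Since $B=2\sigma$ on $E\times E$, the third part follows. ■

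Identity (17) has the form of the Gauss equation combined with O'Neill's formula [13]. The extra term in the next result is an instance of the envelope-like effect described by Kawasaki [11]. Notice that it is unchanged when $B$ is multiplied by a positive constant.

**Proposition 16** *Let $T$ be strictly monotone and $C^1$. Assume (14), and assume that $B(e,e)\ne0$ for all $e\in E\setminus\{0\}$. Then $\mathcal F_M$ and $\mathcal P_M$ are twice epi-differentiable at $z=m(x_0)$, and $\mathcal P_M''(z)=\mathcal F_M''(z)^\#$. If $h^*+A^\top h\in E^\perp$, then*
$$\mathcal F_M''(z)(h,h^*)=\frac14\|h^*+A^\top h\|_*^2+\frac34\max_{e\in E\setminus\{0\}}\frac{\big(\langle Ah-h^*,B(e,e)\rangle_*\big)_+^2}{\|B(e,e)\|_*^2}.\tag{18}$$
*Otherwise the value is $+\infty$. The last term is omitted when $E=\{0\}$.*

**Proof.** Write $x=e+a$ with $e\in E$ and $a\in E^\perp$. Put $b:=B(e,e)$ and $\kappa:=|a|+|e|^2$. By Lemma 15, $G(\tau x)e=\frac\tau2Jb+o(\kappa)$ as $x\to0$, uniformly for $\tau\in[0,1]$. Inserting (15) into $c(m(x))=\int_0^1\langle S(\tau x)x,x\rangle\,d\tau$ gives
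$$c(m(x))=Q(e,a)+o(\kappa^2),\qquad Tx=Ax+\tfrac12b+o(\kappa),\tag{19}$$
where
$$Q(e,a):=\big\langle S(0)(a+\tfrac14Jb),a+\tfrac14Jb\big\rangle+\tfrac1{48}\|b\|_*^2.$$
The hypothesis on $B$ and compactness give $Q(e,a)\ge\delta_1\kappa^2$ for some $\delta_1>0$.

Let $p=(h,h^*)$ and $w:=h^*+A^\top h$. If $w\notin E^\perp$, then Lemma 2 and (10) show that the lower epi-limit of $\Delta_t\mathcal F_M$ at $p$ is $+\infty$. So assume $w\in E^\perp$, and put
$$\Psi(p):=\sup_{e,a}\big\{\langle w,a\rangle+\tfrac12\langle h,b\rangle-Q(e,a)\big\}.$$

The points $t^{-1}m(\pm\sqrt t\,e+ta)$ lie in $M_t$. By (19), their midpoint tends to $(a,Aa+\frac12b)$ and their $c$-values tend to $Q(e,a)$. By (2), the lower epi-limit at $p$ is at least $\Psi(p)$.

For the upper estimate, consider
$$\Delta_t\mathcal F_M(p)=\sup_x\{t^{-1}[p,m(x)]-t^{-2}c(m(x))\}.$$
Only nonnegative terms matter. For small $t$, Lemma 13 confines them to any prescribed neighbourhood of $x=0$. There we have
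$$[p,m(x)]=\langle w,a\rangle+\tfrac12\langle h,b\rangle+o(\kappa),\qquad c(m(x))\ge\tfrac12\delta_1\kappa^2.$$
So these terms have $\kappa=O(t)$, and the error terms tend to zero uniformly. After rescaling $e$ by $t^{-1/2}$ and $a$ by $t^{-1}$, we get $\limsup_{t\downarrow0}\Delta_t\mathcal F_M(p)\le\Psi(p)$.

To evaluate $\Psi$, substitute $a':=a+\frac14Jb$ and use $2S(0)h-w=Ah-h^*$. This gives
$$\Psi(p)=\tfrac14\|w\|_*^2+\sup_{e\in E}\big\{\tfrac14\langle Ah-h^*,b\rangle_*-\tfrac1{48}\|b\|_*^2\big\}.$$
Maximising over the length of $e$ yields (18). The assertion about $\mathcal P_M$ follows from (B). ■

It remains to show that strict monotonicity forces the hypothesis on $B$ to hold somewhere. The argument is modelled on the use of the Gauss map for developable surfaces in [9].

**Theorem 17** *Let $T:\mathbf R^n\to\mathbf R^n$ be strictly monotone with locally Lipschitz derivative. Every nonempty open set contains a set of positive measure of points $x_0$ such that $\mathcal F_M$ and $\mathcal P_M$ are twice epi-differentiable at $(x_0,Tx_0)$ and (18) holds.*

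**Proof.** The rank of $S$ is lower semicontinuous. So the open set contains a closed cube $\Omega$ on a neighbourhood of which the rank is constant. Put
$$N(x):=\{(v,\nabla T(x)v)\mid v\in\ker S(x)\}.$$
Let $\Pi(x)$ be the Euclidean projection of $Z$ onto the orthogonal complement of $N(x)$, and define
$$\Phi(x):=(\Pi(x),\Pi(x)m(x)).$$
By (16), which needs only constancy of the rank, $\Phi$ is Lipschitz on $\Omega$.

The map $\Phi$ is also injective. Indeed, $\Phi(x)=\Phi(x')$ gives $m(x)-m(x')\in N(x)$. Then $c(m(x)-m(x'))=0$, so $x=x'$.

Thus $\Phi(\Omega)$ is homeomorphic to $\Omega$. A separable metric space of zero $n$-dimensional Hausdorff measure has topological dimension less than $n$ [10, Chapter VII]. So $\Phi(\Omega)$ has positive $n$-dimensional Hausdorff measure. By the area formula [6, 3.2.3], $\nabla\Phi$ exists and is injective on a subset of $\Omega$ of positive measure. By Rademacher's theorem, (14) holds at almost every point $x_0$ of this subset.

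Suppose that $e\in E$ and $B(e,e)=0$ at such a point. Lemma 15 gives, for every $v\in E$,
$$G(x_0+\tau e)v=o(\tau),\qquad\nabla T(x_0+\tau e)v=Av+o(\tau).$$
Therefore $\Pi(x_0+\tau e)=\Pi(x_0)+o(\tau)$. Also
$$m(x_0+\tau e)=m(x_0)+\tau(e,Ae)+o(\tau),\qquad(e,Ae)\in N(x_0).$$
Hence $\nabla\Phi(x_0)e=0$, and so $e=0$. Proposition 16 now applies. ■

**Example 18** *Taking $\theta(y)=y$ gives $T(x,y)=(x+y^2,\,y^3/3)$, which satisfies the hypotheses of Proposition 16 at every point. At the origin,*
$$\mathcal F_M''(0)(h,h^*)=\tfrac14(h_1+h_1^*)^2+\tfrac34(h_1-h_1^*)_+^2+\delta_{\{0\}}(h_2^*).$$
*Formula (1) would omit the middle term. For $p=(1,0;-1,0)$ we have $\mathcal F_M''(0)(p)=3$. Applying (2) to the points $t^{-1}m(-t,\pm\sqrt{2t})$ gives $\underline{\mathcal P}(-p)\le1/3$. By Theorem 3, no representative function of this polynomial map has an even second derivative at the origin. In particular none has a quadratic one.*

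## 7 Conclusion

For subdifferentials, a single convex function records all Proto-derivatives of the operator. For general maximal monotone operators no choice of representative function does this, and from dimension three on the failure can occur at every point of the graph of a continuously differentiable map. The cause is that second order quotients of a representative function detect how the graph bends along directions in which the duality product vanishes. For strictly monotone $C^{1,1}$ maps this bending produces the curvature term in (18) on a dense set. For rougher maps it can change direction from one scale to the next, and then no limit exists.

Theorem 14 uses both differentiability and strict monotonicity. We do not know whether every maximal monotone operator on $\mathbf R^2$ is second order representable at some point of its graph.
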